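# Sequential Mechanisms for Multi-type Resource Allocation Under Ordinary Non-bossiness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic mechanisms that give each of $n$ agents one item of each of $p$ types, with $n$ items per type, when preferences are lexicographic extensions of CP-nets. Sikdar, Guo, Wang, Xia and Cao (2021) decomposed strategyproof mechanisms into local mechanisms, one type after another, assuming a common importance order and a strengthened form of non-bossiness. We give two characterizations that need only ordinary non-bossiness.

First, on the full domain with a common importance order, the strategyproof, non-bossy and Pareto-optimal mechanisms are exactly those given by *coherent trading nets*. These allocate the types in order by trading cycles. Control rights may depend, subject to a monotonicity condition, on how the agents already served rank less important types. Pareto-optimality can be replaced by ontoness, but cannot be dropped.

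Second, we let each agent have an arbitrary set of possible importance orders and dependency graphs. On every such domain, the strategyproof, non-bossy and type-wise neutral mechanisms are exactly the interleavings of serial dictatorships whose influence graphs have no *feedback path*.

## 1 Introduction

Consider a university that must give each incoming doctoral student an adviser, a teaching assignment and a desk. This is a multi-type resource allocation problem (MTRA). A student may care about her adviser above all, and her ranking of teaching assignments may depend on who that adviser is. Lexicographic extensions of CP-nets describe such preferences. The university would like truthful reports, and it would like to handle one type of resource at a time.

Sikdar et al. (2021) showed that these two wishes are closely related when all agents share an importance order $O$. By their Theorem 3, a strategyproof mechanism satisfying *non-bossiness of more important types* is a CR-net: it allocates the types in the order $O$, and chooses each local mechanism from the allocation of the earlier types. Their Theorems 4 and 5 add type-wise neutrality and Pareto-optimality, respectively.

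Both assumptions are restrictive. Ordinary non-bossiness says that an agent who leaves her own bundle unchanged cannot change anybody else's. The strengthened axiom imposes this on every initial segment of the types. It therefore excludes a rule under which the first student picks a whole bundle, and her choice of teaching assignment decides who picks next. That rule is strategyproof, non-bossy and Pareto-optimal, and it is not a CR-net. When importance orders differ, Sikdar et al. show that a composition of serial dictatorships may be manipulable, but they give no characterization.

This leaves two questions: (1) *what sequential structure is forced by strategyproofness and ordinary non-bossiness?* and (2) *which mechanisms survive when agents disagree about the importance of the types?*

### 1.1 Contributions

All results concern deterministic mechanisms, with as many items of each type as there are agents.

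- In Theorem 1, we prove a rigidity property of strategyproof, non-bossy and Pareto-optimal mechanisms for one type. The outcomes of any single agent, over all profiles, determine the initial control rights of all agents.
- In Theorem 2, we characterize strategyproofness, non-bossiness and Pareto-optimality on the full $O$-legal lexicographic domain by coherent trading nets. In particular, preferences over less important types can affect the allocation of a type only through agents who have already received that type. The class is strictly larger than the corresponding class of CR-nets exactly when $n\ge3$ and $p\ge2$ (Corollary 1).
- In Theorem 3, we characterize strategyproofness, non-bossiness and type-wise neutrality on every lexicographic domain specified by agent-specific sets of importance orders and dependency graphs. Its consequences include Theorem 4 of Sikdar et al. under the weaker axiom, a characterization for separable lexicographic preferences, and the theorem of Mackin and Xia (2016) on a much smaller domain (Corollary 2).

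We do not characterize strategyproofness and non-bossiness alone. Proposition 1 shows that these two axioms do not force a sequential form: the rankings of the most important type may fail to determine any agent's item of that type.

## 2 Related Work and Discussion

For one type, Svensson (1999) characterized serial dictatorships by strategyproofness, non-bossiness and neutrality. Step 1 of the proof of Theorem 3 is his argument with a common ranking. Pycia and Ünver (2017) and Bade (2020), building on Pápai (2000), characterized the strategyproof, non-bossy and Pareto-optimal mechanisms as trading cycles mechanisms. We use their result as Fact 1. We also use Pycia and Ünver's idea of reading control rights from profiles where agents compete for one item.

For several types, Mackin and Xia (2016) obtained serial dictatorships from strategyproofness, non-bossiness and type-wise neutrality under unrestricted preferences. They also studied picking sequences of agent–type pairs, of which the mechanisms in Section 6 are a variant. Monte and Tumennasan (2015) obtained sequential dictatorships with Pareto-optimality in place of neutrality, on domains that do not fix a common importance order. Babaioff and Manaker Morag (2024) characterize neutral mechanisms for a single pool of goods.

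With endowments and individual rationality, Feng, Klaus and Klijn (2024) characterize type-wise top trading cycles, and Wang (2026) finds the largest product domain to which that characterization extends. Wang's proof, like Proposition 1 of Sikdar et al., carries a manipulation from one type to another through an agent with non-separable preferences. Feedback paths describe this effect for chains of any length.

The closest work is Sikdar et al. (2021), which follows the voting result of Xia and Conitzer (2010). We keep its induction, in which the first type is split from the rest. There the strengthened axiom makes the first type independent of the remaining preferences. That independence is false in our setting, and Theorem 1 takes its place. Their Theorem 5 also needs a correction. It states that the local mechanisms are serial dictatorships, but running top trading cycles in every type satisfies its axioms. Corollary 1 gives the corrected statement.

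## 3 Preliminaries

There is a set $N$ of $n\ge2$ agents. Each type $i\in\{1,\dots,p\}$ has a set $D_i$ of $n$ items.

**Bundles and Allocations.** A bundle is an element $x$ of $D_1\times\dots\times D_p$. An allocation $B=(B_1,\dots,B_p)$ consists of bijections $B_i:N\to D_i$, and $B(j)$ is the bundle of agent $j$. A profile $P=(\succ_j)_{j\in N}$ lists strict preferences over bundles. A mechanism maps each profile in a product domain to an allocation.

**CP-nets and Lexicographic Preferences.** A *structure* $(O,G)$ consists of an importance order $O$ on the types, written $\rhd$, and a dependency graph $G$ whose edges $(h,i)$ all satisfy $h\rhd i$. A CP-net on $G$ (Boutilier et al., 2004) specifies a ranking of $D_i$ for each choice of items of the parents of $i$. We write $\succ[i,x]$ for the ranking selected by the bundle $x$. The lexicographic extension puts $x\succ y$ if $x_i$ is above $y_i$ in $\succ[i,x]$, where $i$ is the most important type at which the bundles differ. This preference determines $O$ and all the rankings $\succ[i,x]$.

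Let $\mathcal L(O,G)$ be the set of these preferences. A CP-net may ignore parents, so $\mathcal L(O,G)$ contains the *separable* preferences $\mathcal L(O,\emptyset)$. The full *$O$-legal* domain $\mathcal L_O$ is obtained when $G$ has every edge permitted by $O$.

**Local Mechanisms and CR-nets.** A local mechanism allocates one type from the agents' rankings of that type. An $O$-legal CR-net allocates the types in the order $O$. For each type, it selects a local mechanism as a function of the allocation so far, and applies it to the rankings conditional on that allocation. If the selection is constant for each type, it is a *sequential composition*.

**Desirable Properties.** A mechanism $f$ is:

- *strategyproof* if no agent obtains a better bundle by misreporting;
- *non-bossy* if a change of one agent's report that preserves her bundle preserves the allocation;
- *Pareto-optimal* if no other allocation makes every agent at least as well off as $f(P)$;
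- *onto* if every allocation is chosen at some profile;
- *type-wise neutral* if $f(\Pi P)=\Pi f(P)$ whenever $\Pi$ permutes the items within each type.

On $\mathcal L_O^n$, *non-bossiness of more important types* requires the following for every $i$. If a change of one agent's report preserves her items of the first $i$ types, then it preserves everybody's items of those types. The case $i=p$ is non-bossiness. (The printed definition of Sikdar et al. restricts the misreports considered, but their proof also uses ordinary non-bossiness. We adopt the form above, which all CR-nets in their characterization satisfy.)

**Lifts.** A profile $P'$ is a *lift* of $P$ at $B$ if $y\succ'_jB(j)$ implies $y\succ_jB(j)$ for all $j$ and $y$. Suppose each agent has the same importance order in both profiles. Then $P'$ is a lift exactly when, for all $i$ and $j$, every item above $B_i(j)$ in $\succ'_j[i,B(j)]$ is also above it in $\succ_j[i,B(j)]$.

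A mechanism is *invariant*, or Maskin monotonic, if $f(P')=f(P)$ whenever $P'$ is a lift of $P$ at $f(P)$. The next lemma adapts standard arguments (Svensson, 1999; Pápai, 2000; Takamiya, 2001) and is proved in the appendix.

**Lemma 1.** *On any product domain, a strategyproof and non-bossy mechanism is invariant. On $\mathcal L_O^n$, including the case $p=1$, an invariant mechanism is strategyproof and non-bossy, and it is Pareto-optimal if and only if it is onto.*

## 4 Properties of Local Mechanisms

In this section there are $m\ge1$ agents and $m$ items of one type. Following Bade, we call a local mechanism *good* if it is strategyproof, non-bossy and Pareto-optimal.

**Definition 1 [Round rule].** A round rule is of one of two kinds.

(i) A *control assignment* gives every item a controlling agent. At most one item is *brokered*, and its controller, the *broker*, controls nothing else. All other items are *owned* by their controllers. A broker is allowed only if there are at least two owners. Given a profile, each item points to its controller, the broker points to her favorite owned item, and every other agent points to her favorite item. Each agent on a cycle is *served* with the item to which she points.

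(ii) A *braid* is allowed only when $m=3$, and serves all three agents. Braids are the exceptional good mechanisms of Bade (2020). There is one for each bijection $\omega$ from agents to items. It selects, with a prescribed tie-break, a Pareto-optimal allocation that agrees with $\omega$ at as few agents as possible. We use only one property: if all agents rank $a\succ b\succ c$, then $a$ goes to $\omega^{-1}(c)$.

Every round rule serves at least one agent. It is an *opening* of $g$ if, at every profile, each agent it serves receives the same item from $g$.

**Fact 1 (Pycia and Ünver, 2017; Bade, 2020).** *Every good local mechanism has an opening.*

This is the first round of their representation. Requiring two owners alongside a broker loses nothing: a sole owner always receives her favorite item, so she can be declared the owner of every item.

Let $\sigma$ be a partial allocation. We define the *restriction* $g|\sigma$ to the remaining agents and items as follows. Extend their profile so that each agent of $\sigma$ ranks her $\sigma$-item first, and the remaining agents rank the items of $\sigma$ last. Then apply $g$.

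**Lemma 2.** *If $g$ is good, then $g|\sigma$ is well defined and good. If $g(Q)$ extends $\sigma$, the rest of $g(Q)$ is the output of $g|\sigma$ on the restriction of $Q$.*

*Proof.* Suppose the outcome at an extended profile does not extend $\sigma$. Give the agents of $\sigma$ their $\sigma$-items. Let each remaining agent who holds a remaining item keep it, and distribute the leftover items among the other remaining agents. This is a Pareto improvement, a contradiction.

Any two extensions of the same profile are therefore lifts of each other at their outcomes, so $g|\sigma$ is well defined. It inherits invariance and Pareto-optimality, and is good by Lemma 1. For the last claim, an extension of the restriction of $Q$ is a lift of $Q$ at $g(Q)$. ∎

Two local mechanisms *agree on agent $k$* if they give $k$ the same item at every profile.

**Lemma 3.** *Let $m=3$, and let $g,g'$ be good mechanisms that agree on $k$. When all agents report the same ranking, $g$ and $g'$ give its first item to the same agent.*

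*Proof.* Suppose the first item $a$ goes to $j$ under $g$ and to $j'\ne j$ under $g'$. Neither agent is $k$. Let $z$ be the item of $k$ and $y$ the third item. Listing agents in the order $(j,j',k)$, the outcomes are $(a,y,z)$ under $g$ and $(y,a,z)$ under $g'$. Write rankings as words, and consider
$$Q^1=(ayz,\ ayz,\ azy),\qquad Q^2=(azy,\ ayz,\ azy),\qquad Q^3=(zay,\ ayz,\ azy).$$

The profile $Q^1$ is a lift of the common profile at both outcomes, so both persist at $Q^1$. Invariance then gives $g(Q^2)=(a,y,z)$, so $k$ receives $z$ in $g'(Q^2)$. Agent $j$ cannot receive $a$ there, since she could then manipulate $g'$ at $Q^1$. Hence $g'(Q^2)=(y,a,z)$, and invariance gives $g'(Q^3)=(y,a,z)$.

It follows that $k$ receives $z$ in $g(Q^3)$. Agent $j$ can obtain $a$ from $g$ by reporting $azy$, so she receives $a$ in $g(Q^3)$. Now $j$ and $k$ both gain by exchanging their items, contradicting Pareto-optimality. ∎

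**Theorem 1.** *Let $g,g'$ be good local mechanisms that agree on some agent $k$. If $\tau$ is an opening of $g$ and $\tau'$ is an opening of $g'$, then $\tau=\tau'$. In particular, every good mechanism has exactly one opening.*

*Proof.* If $m\le2$, then $g=g'$ and there are no brokers. The owner of an item is the agent who receives it when everybody ranks it first, so $\tau=\tau'$.

Let $m\ge3$. In a *test for $a$*, a set $K$ of three agents that contains $k$ reports a common ranking with $a$ first. The other $m-3$ agents have distinct first choices, all outside the top three items of that ranking. Let $\sigma$ give these agents their first choices. Lemma 3, applied to $g|\sigma$ and $g'|\sigma$, shows that
$$\text{in every test for }a,\text{ the mechanisms }g\text{ and }g'\text{ give }a\text{ to the same agent.}\tag{1}$$

• **Step 1.** *Braids.* Under a braid, the two tests for any item give it to different agents. Under a control assignment some item is owned, and when $m=3$ its owner receives it in both tests. So if one opening is a braid, (1) forces the other to be a braid with the same $\omega$. From now on both openings are control assignments.

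• **Step 2.** *If $j$ owns $a$ in $\tau$, then she owns it in $\tau'$.* If $a$ is owned in $\tau'$ by $j'\ne j$, any test for $a$ with $K\supseteq\{j,j',k\}$ contradicts (1).

Suppose instead that $a$ is brokered in $\tau'$ by $l$. Choose an owner $j'\ne j$ in $\tau'$ and an item $b$ that she owns there. Take a test for $a$ with $K\supseteq\{j,j',k\}$ in which $b$ is the favorite item of $l$ other than $a$. To arrange this, put $b$ second in the common ranking if $l\in K$, and make it her first choice otherwise. Under $\tau'$ there is a cycle
$$j'\to a\to l\to b\to j'.$$
Thus $g'$ gives $a$ to $j'$, while $g$ gives it to $j$. This contradicts (1).

• **Step 3.** *The brokers coincide.* By Step 2 and symmetry, the openings have the same owned items and the same owners. Suppose $a$ is brokered by $l$ in $\tau$ and by $l'\ne l$ in $\tau'$. Choose distinct owners $j,j'$, items $b,b'$ that they respectively own, and a set $K\supseteq\{j,j',k\}$ of size three.

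At most one of $l,l'$ belongs to $K$. As in Step 2, there is therefore a test for $a$ in which the favorite items of $l$ and $l'$ other than $a$ are $b$ and $b'$, respectively. Then $\tau$ gives $a$ to $j$ and $\tau'$ gives it to $j'$, contradicting (1). ∎

## 5 Strategyproofness and Pareto-optimality Under a Common Importance Order

Let $O=[1\rhd\dots\rhd p]$. Write $\mathcal L_{>i}$ for the full $O$-legal domain over the types $i+1,\dots,p$; it is a singleton when $i=p$. Once an agent's items of the first $i$ types are fixed, her preference induces a *continuation* in $\mathcal L_{>i}$.

**Definition 2 [Trading net].** A trading net is a table of round rules $\tau(A,\sigma,s_\sigma)$. There is an entry for each type $i$ and each choice of:

- an allocation $A$ of the types before $i$;
- an incomplete partial allocation $\sigma$ of $D_i$;
- a tuple $s_\sigma$ containing an element of $\mathcal L_{>i}$ for each agent served in $\sigma$.

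The entry is a round rule for the agents and items that $\sigma$ leaves unassigned.

The mechanism of the net treats the types in the order $O$. For type $i$ it starts from $\sigma=\emptyset$. It repeatedly applies $\tau(A,\sigma,s_\sigma)$ to the unserved agents' rankings of the remaining items, conditional on $A$, and adds the resulting assignments to $\sigma$. When agent $j$ is served, $s_j$ is set to her continuation given the items she now holds. We call $s_j$ her *bequest*.

For $s\in\mathcal L_{>i}^n$, let $g^A_s$ be the local mechanism obtained by running these rounds with the bequests fixed in advance to $s$. Let $f^A$ be the mechanism that the net runs on the remaining types after $A$. The net is *coherent* if, for all $i$, $A$ and $s$:

- **(C1)** $g^A_s$ is good;
- **(C2)** if $g^A_s(Q)=B$ and $s'$ is a lift of $s$ at $f^{(A,B)}(s)$, then $g^A_{s'}(Q)=B$.

Condition (C1) says that fixing the bequests leaves a trading cycles mechanism. Condition (C2) says that promoting the later items one will receive does not alter the allocation of the current type. If the table ignores bequests, (C2) is automatic and the mechanism is a CR-net.

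**Example 1.** Let $n\ge3$ and $p\ge2$, and fix $d\in D_2$. Agent 1 takes her favorite bundle. The others take their favorite remaining bundles, in the order $2,3,4,\dots$ if agent 1 took $d$, and in the order $3,2,4,\dots$ otherwise. This sequential dictatorship is strategyproof, non-bossy and Pareto-optimal. It is not a CR-net, because agent 1's ranking of $D_2$ can decide a contest for an item of $D_1$. As a trading net, it first lets agent 1 own all of $D_1$, and her bequest names the next owner.

For the first type we write $g_s$ for $g_s^\emptyset$. Given an allocation $B$ of $D_1$, let $P|B$ be the profile of continuations after $B$.

**Lemma 4.** *Let $Q$ be the rankings of $D_1$ in $P$. A trading net allocates $D_1$ according to $B$ at $P$ if and only if $g_{P|B}(Q)=B$.*

*Proof.* Compare the actual run with the run whose bequests are fixed to $P|B$. While their common partial allocation is contained in $B$, they use the same bequests and perform the same next round. If either run ends at $B$, all its partial allocations are contained in $B$, so the runs coincide. ∎

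**Theorem 2.** *For any $n\ge2$, $p\ge1$ and mechanism $f$ on $\mathcal L_O^n$, the following are equivalent:*

1. *$f$ is strategyproof, non-bossy and onto;*
2. *$f$ is strategyproof, non-bossy and Pareto-optimal;*
3. *$f$ is the mechanism of a coherent trading net.*

*Proof.* By Lemma 1, statements 1 and 2 both say that $f$ is invariant and Pareto-optimal. We prove that this is equivalent to statement 3 by induction on $p$, starting from the trivial case of no types. We write an allocation as $(B,C)$, where $B$ allocates $D_1$ and $C$ allocates the other types.

**Sufficiency.** Let $f$ come from a coherent net. By induction, every $f^B$ is invariant and Pareto-optimal. Let $f(P)=(B,C)$, and let $Q$ be the rankings of $D_1$ in $P$. Then $g_{P|B}(Q)=B$ by Lemma 4, and $C=f^B(P|B)$.

Let $P'$ be a lift of $P$ at $(B,C)$, with rankings $Q'$ of $D_1$. Then $Q'$ is a lift of $Q$ at $B$, and $P'|B$ is a lift of $P|B$ at $C$. Condition (C2) gives $g_{P'|B}(Q)=B$, and (C1) then gives $g_{P'|B}(Q')=B$. By Lemma 4 and invariance of $f^B$, we have $f(P')=(B,C)$.

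If all agents weakly prefer $(B',C')$ to $(B,C)$, they weakly prefer $B'$ to $B$ under $Q$. Hence $B'=B$ by (C1), and $C'=C$ by Pareto-optimality of $f^B$.

**Necessity.** Let $f$ be invariant and Pareto-optimal. For rankings $Q$ of $D_1$ and $s\in\mathcal L_{>1}^n$, let $[Q,s]$ be the profile in which agent $j$ ranks $D_1$ by $Q_j$ and has continuation $s_j$ after every item. Define $g_s(Q)$ to be the allocation of $D_1$ in $f[Q,s]$. We construct a net with these local mechanisms.

• **Step 1.** *Each $g_s$ is good.* If $Q'$ is a lift of $Q$ at $g_s(Q)$, then $[Q',s]$ is a lift of $[Q,s]$ at $f[Q,s]$. So $g_s$ is invariant. A Pareto improvement on $g_s(Q)$, with the other types left in place, would be a Pareto improvement on $f[Q,s]$. Lemma 1 now applies.

• **Step 2.** *The remaining types.* For each $B$, fix rankings $Q^B$ in which every $j$ puts $B(j)$ first. By Step 1, $g_s(Q^B)=B$ for all $s$. Define $f^B$ by
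$$f[Q^B,s]=(B,f^B(s)).$$
This mechanism inherits invariance and Pareto-optimality, so by induction it comes from a coherent net.

Suppose $f(P)=(B,C)$ and $P$ ranks $D_1$ by $Q$. Both $[Q,P|B]$ and $[Q^B,P|B]$ are lifts of $P$ at $(B,C)$. Therefore
$$g_{P|B}(Q)=B\qquad\text{and}\qquad C=f^B(P|B).\tag{2}$$

In particular, $g_s(Q)=B$ implies $f[Q,s]=(B,f^B(s))$. If $s'$ is a lift of $s$ at $f^B(s)$, then $[Q,s']$ is a lift of $[Q,s]$ at this allocation, so $g_{s'}(Q)=B$. This is (C2) for the first type.

• **Step 3.** *The opening of $g_s|\sigma$ depends only on $\sigma$ and $s_\sigma$.* Let $s,s'$ differ only for agent $k$. Then $g_s$ and $g_{s'}$ agree on $k$. Otherwise, for some $Q$, one of $[Q,s]$ and $[Q,s']$ gives her a worse item of $D_1$ under $Q_k$, and there she gains by switching to the other report.

If $k$ is not served in $\sigma$, the restrictions $g_s|\sigma$ and $g_{s'}|\sigma$ also agree on $k$. By Lemma 2 and Theorem 1, they have the same opening. Changing the continuations of the unserved agents one at a time proves the claim.

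• **Step 4.** *The net.* Let $\tau(\emptyset,\sigma,s_\sigma)$ be the opening from Step 3. After an allocation $B$ of $D_1$, use the net for $f^B$.

Run the rounds for $D_1$ on $Q$ with the bequests fixed to $s$. If the current $\sigma$ is contained in $g_s(Q)$, then so is the next one, by Lemma 2 and the definition of an opening. Hence these rounds compute $g_s$. Steps 1 and 2 now show that the net is coherent. By (2) and Lemma 4, its mechanism is $f$. ∎

The strengthened axiom corresponds exactly to ignoring bequests.

**Corollary 1.** *A strategyproof, non-bossy and Pareto-optimal mechanism on $\mathcal L_O^n$ satisfies non-bossiness of more important types if and only if it is a CR-net of good local mechanisms. Every such mechanism is a CR-net if and only if $n=2$ or $p=1$.*

*Proof.* Under the strengthened axiom, the mechanisms $g_s$ and $g_{s'}$ of Step 3 are equal, so $g_s$ does not depend on $s$. Each $f^B$ inherits the axiom, and induction with (2) gives a CR-net.

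Conversely, suppose an agent's change of report in such a CR-net preserves her first $i$ items. Local non-bossiness, applied successively to the types $1,\dots,i$, shows that their allocations are preserved.

For $n=2$ the strengthened axiom is automatic, and for $p=1$ it is non-bossiness. Example 1 covers all other cases. ∎

Bequests can do much more than select the next dictator. In the following example, verified in the appendix, contests in all the types are settled jointly by an arbitrary ranking.

**Example 2.** Let $n=2p$. In each type $i$, fix an item $a_i$ and the pair of agents $2(p-i)+1$ and $2(p-i)+2$. For $b\in\{0,1\}^p$, let $F_b$ allocate each type by serial dictatorship in the order $1,\dots,n$, with one exception. There is a *contest* in type $i$ if, when the pair's turn comes, $a_i$ is the favorite remaining item of both members. In a contest, the second member picks first if $b_i=1$.

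The *signature* of an allocation has $i$th bit 1 if the second member of that pair holds $a_i$. Let $V(P)$ be the set of signatures of the allocations $F_b(P)$. Fix any linear order on $\{0,1\}^p$, and put $f(P)=F_b(P)$ for the best $b\in V(P)$. Then $f$ is strategyproof, non-bossy and Pareto-optimal.

A trading net serves at least one agent using only the rankings of $D_1$. Without ontoness, even this can fail. The Boolean system in the next proof is the process without causal order of Araújo and Feix and of Baumeler and Wolf (see Baumeler and Wolf, 2016).

**Proposition 1.** *For $n=6$ and $p=2$, there is a strategyproof and non-bossy mechanism on $\mathcal L_O^n$ under which no profile of rankings of $D_1$ determines any agent's item of $D_1$.*

*Proof.* Form three pairs of agents, indexed by $t\in\mathbb Z_3$, each with a leader. Reserve for each pair two items of each type, labeled 0 and 1. Leader $t$ receives the items labeled $x_t$ and $y_t$ of types 1 and 2, and her partner receives the other two. Let $\rho_t(x)$ be the label of the reserved item of type 2 that she prefers given $x$. The mechanism solves
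$$y_t=\rho_t(x_t),\qquad x_t=(1-y_{t+1})\,y_{t+2}\qquad(t\in\mathbb Z_3).$$

There is exactly one solution. Suppose some response is constant, say $\rho_0$. Then $y_0$ is known, one of $x_1=(1-y_2)y_0$ and $x_2=(1-y_0)y_1$ is forced to be zero, and substitution determines the rest. If no response is constant, then $y=x\oplus c$ for a fixed vector $c$. The map $y\mapsto y\oplus x(y)$ fixes $000$ and $111$, exchanges $100$ with $110$, and commutes with cyclic shifts. It is therefore a bijection, and the solution is again unique.

Fix the other leaders' responses, and let $X(e)$ be the value of $x_t$ when $\rho_t$ is constantly $e$. If $X(0)\ne X(1)$, the response defined by $\rho_t(X(e))=e$ would admit two solutions. So $X(0)=X(1)$. The solution for any response is also the solution for the constant response $y_t$. Hence leader $t$ cannot affect $x_t$, and she affects the allocation only through her own item $y_t$, which she chooses freely. Partners affect nothing. This proves strategyproofness and non-bossiness.

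Finally, constant responses realize every $y$, whatever the rankings of $D_1$. Each $x_t$ therefore takes both values. ∎

## 6 Strategyproofness and Neutrality Under Different Importance Orders

Each agent $j$ now has an arbitrary nonempty set $\Sigma_j$ of structures, and her domain is
$$\mathcal P_j=\bigcup_{(O,G)\in\Sigma_j}\mathcal L(O,G).$$
She may misreport her structure as well as her rankings. A *selection* chooses one $(O_j,G_j)\in\Sigma_j$ for each agent. Its profiles are those in $\prod_j\mathcal L(O_j,G_j)$.

Let $\pi=(\pi_1,\dots,\pi_p)$ list a priority order of the agents for each type. An allocation $B$ is *$\pi$-stable* at $P$ if every $B_i$ is the output of the serial dictatorship $\pi_i$ on the rankings $\succ_j[i,B(j)]$. Equivalently, every item above $B_i(j)$ in that ranking is held by a predecessor of $j$ in $\pi_i$.

**Definition 3 [Feedback path].** The *influence graph* of $\pi$ and a selection has a vertex, called a *slot*, for each agent–type pair $(j,i)$. Its arcs are:

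- *priority arcs* $(j,i)\to(k,i)$, whenever $j$ precedes $k$ in $\pi_i$;
- *dependency arcs* $(j,h)\to(j,i)$, whenever $(h,i)\in G_j$ and $j$ is not last in $\pi_i$.

A *feedback path* is a directed path from a slot $(j,h)$ to a slot $(j,i)$ with $i\rhd h$ in $O_j$. We call $\pi$ *feedback-free* if no selection has a feedback path.

**Example 3.** Suppose agent $j$ has importance order $2\rhd1$, and agent $k$ has the dependency $(1,2)$. If $j$ precedes $k$ in $\pi_1$ and follows her in $\pi_2$, then
$$(j,1)\to(k,1)\to(k,2)\to(j,2)$$
is a feedback path. This is the situation in Proposition 1 of Sikdar et al.

In contrast, let agents 1 and 2 have importance order $1\rhd2$, and agents 3 and 4 have $2\rhd1$, with all permitted dependencies. The priorities $\pi_1=(1,2,3,4)$ and $\pi_2=(2,1,4,3)$ are feedback-free. No arc leads from the second pair to the first, and each pair shares an importance order.

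**Lemma 5.** *If $\pi$ is feedback-free, then every influence graph is acyclic, and every profile has exactly one $\pi$-stable allocation.*

*Proof.* A cycle must contain a dependency arc, and deleting that arc leaves a feedback path.

Given a profile, choose a selection containing it. Stability requires the item in slot $(j,i)$ to be the favorite of $j$ among those not held by her predecessors. This item is determined by the items at the in-neighbors of the slot; if $j$ is last, only one item is available. Filling the slots in a topological order proves existence and uniqueness. ∎

We denote this allocation by $\mathrm{SD}_\pi(P)$. It is computed by interleaving the $p$ serial dictatorships, one pick at a time.

**Theorem 3.** *For any nonempty sets of structures $\Sigma_1,\dots,\Sigma_n$, a mechanism on $\prod_j\mathcal P_j$ is strategyproof, non-bossy and type-wise neutral if and only if it equals $\mathrm{SD}_\pi$ for a feedback-free $\pi$.*

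*Proof.* **Sufficiency.** Renaming items within types preserves stability, which gives neutrality.

Suppose two reports of agent $j$ produce $B$ and $B'$ with $B(j)=B'(j)$. Both allocations remain stable when she reports a separable preference with this bundle first. Lemma 5 gives $B=B'$, proving non-bossiness.

For strategyproofness, let $B$ be the truthful outcome and $B'$ the outcome after a misreport by $j$, with $B'(j)\ne B(j)$. Use the influence graph of a selection containing the true profile. Let $i$ be the first type in $O_j$ at which her bundles differ, and let $Z$ be the set of proper ancestors of $(j,i)$.

We show, along a topological order, that $B$ and $B'$ agree on $Z$. A slot $(j,h)\in Z$ has $h\rhd i$, because there is no feedback path, so they agree there by the choice of $i$. A slot of another agent is determined in both allocations by her unchanged report and the items at its in-neighbors, which also lie in $Z$.

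The predecessors of $j$ in $\pi_i$ thus hold the same items of type $i$ in $B$ and $B'$. By stability, $B_i(j)$ is above $B'_i(j)$ in $\succ_j[i,B(j)]$. Hence $B(j)\succ_jB'(j)$.

**Necessity.** Let $f$ satisfy the three axioms. It is invariant by Lemma 1.

• **Step 1.** *For each selection there is a $\pi$ such that $f(P)=B$ whenever $P$ is a profile of that selection and $B$ is $\pi$-stable at $P$.*

Fix one ranking of each type. Let $P^0$ be the separable profile with these common rankings and the importance orders of the selection. Let $\pi_i$ order the agents by the rank of their item of type $i$ in $f(P^0)$, best first.

Given $B$, choose the type-wise permutation $\Pi$ with $\Pi f(P^0)=B$. Neutrality gives $f(\Pi P^0)=B$. In $\Pi P^0$, the items above $B_i(j)$ are exactly those held by the predecessors of $j$ in $\pi_i$. If $B$ is $\pi$-stable at $P$, then $P$ is a lift of $\Pi P^0$ at $B$, so $f(P)=B$.

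• **Step 2.** *The same $\pi$ serves for all selections.*

It suffices to compare two selections that differ for one agent $j$. Suppose their priorities $\pi,\pi'$ disagree, with $k$ before $l$ in $\pi_i$ and $l$ before $k$ in $\pi'_i$. By symmetry we may assume $j\ne l$.

Fix $B$, and let $B'$ exchange the items of $k$ and $l$ in type $i$. Let both agents rank $B_i(k)$ first and $B_i(l)$ second in that type. In every other slot, let the agent rank her $B$-item first. These rankings define separable profiles $P$ and $P'$ for the two selections, and Step 1 gives $f(P)=B$ and $f(P')=B'$.

The two profiles differ at most for $j$, whose favorite bundle is $B(j)$. So $P'$ is a lift of $P$ at $B$, contradicting invariance.

• **Step 3.** *The shape of a shortest feedback path.*

Suppose some selection has a feedback path. Choose a shortest one $W$ in its influence graph, from $(j,h)$ to $(j,i)$, where $i\rhd h$ in $O_j$.

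No interior slot of $W$ belongs to $j$. For such a slot $(j,t)$ we would have $t\rhd h$ or $i\rhd t$, so the part before it or the part after it would be a shorter feedback path. There is also no arc from $(j,h)$ to $(j,i)$. The first and last arcs of $W$ are therefore priority arcs.

Any two slots of the same type on $W$ are consecutive. Suppose instead that $(k,t)$ comes at least two steps before $(l,t)$. If $k$ precedes $l$ in $\pi_t$, a priority arc shortens $W$. Otherwise the arc $(l,t)\to(k,t)$ closes a cycle. Deleting a dependency arc from that cycle gives a feedback path as long as the part of $W$ between the two slots. This part is shorter than $W$, because the ends of $W$ have different types. Both cases contradict the choice of $W$.

For each type $t$ met by $W$, let $u_t$ be the agent in its first slot on $W$. Let $v_t$ be the agent in its second slot if there is one, and otherwise any agent after $u_t$ in $\pi_t$. In the latter case $(u_t,t)$ is entered by a dependency arc, so such an agent exists. We have $u_h=v_i=j$, and $u_t\ne j$ for $t\ne h$.

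For $t\ne h$, let $t^-$ be the preceding type on $W$. Then $(t^-,t)\in G_{u_t}$ and $u_t\in\{u_{t^-},v_{t^-}\}$.

• **Step 4.** *This path yields a manipulation.*

Fix $B$. Let $B'$ exchange the items of $u_t$ and $v_t$ in every type $t$ met by $W$. Define a profile $P$ of the selection as follows.

- Agent $v_t$ ranks $B'_t(v_t)$ first and $B_t(v_t)$ second in type $t$.
- For $t\ne h$, agent $u_t$ ranks $B_t(u_t)$ first in type $t$ if her item of type $t^-$ is $B_{t^-}(u_t)$. Otherwise she ranks $B'_t(u_t)$ first.
- In every other slot, including $(j,h)$, the agent ranks her $B$-item first.

Only the rankings in the second clause are conditional. In $B$, every slot holds its first choice, except that each $v_t$ prefers the item of her predecessor $u_t$. So $B$ is stable and $f(P)=B$.

Now let $j$ report $B'_h(j)$ as her first choice in type $h$. For $t\ne h$, agent $u_t$ holds different items of type $t^-$ in $B$ and $B'$. Consequently every slot of $B'$ holds its first choice conditional on $B'$. By Step 1, the outcome becomes $B'$.

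The bundles $B(j)$ and $B'(j)$ differ in type $h$ and in the types $t$ with $v_t=j$, which include $i$. Since $i\rhd h$, the most important difference is in a type of the latter kind, where she prefers her $B'$-item. The misreport is profitable, a contradiction.

Hence $\pi$ is feedback-free. Steps 1 and 2 and Lemma 5 give $f=\mathrm{SD}_\pi$. ∎

**Corollary 2.** *The strategyproof, non-bossy and type-wise neutral mechanisms are exactly:*

1. *the $O$-legal sequential compositions of serial dictatorships, if all structures share the importance order $O$;*
2. *the mechanisms that run an arbitrary fixed serial dictatorship in each type, if all dependency graphs are empty;*
3. *the serial dictatorships over bundles, if every agent may report every structure. The same holds on any larger product domain of strict preferences closed under type-wise permutations.*

*Proof.* In case 1 no arc leads to a more important type, and in case 2 no arc changes the type. In both cases every $\pi$ is feedback-free.

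In case 3, two different priority orders produce a feedback path as in Example 3. If all priority orders coincide, no arc leads to an earlier agent. A path between two slots of one agent then uses only her dependency arcs, and is not a feedback path. Here $\mathrm{SD}_\pi$ is a serial dictatorship $d$ over bundles.

On a larger domain, $d$ still satisfies the axioms. Any $f$ satisfying them agrees with some such $d$ on the lexicographic profiles. We prove $f(P)=d(P)$ by induction on the number of other reports in $P$. Let $j$ make such a report, and put $x=f(P)(j)$ and $y=d(P)(j)$. Let $P^z$ replace her report by a lexicographic one with $z$ first. Invariance and induction give
$$f(P)=f(P^x)=d(P^x),\qquad d(P)=d(P^y)=f(P^y).$$
Strategyproofness of $d$ and $f$ gives $y\succeq_jx$ and $x\succeq_jy$. So $x=y$ and $f(P)=d(P)$. ∎

## 7 Conclusion and Future Work

With strategyproofness, ordinary non-bossiness forces a sequential form in two settings. Under a common importance order and Pareto-optimality, the types are allocated in order, and less important preferences act only through the bequests of agents already served. Under type-wise neutrality, no common order is needed, and a graph condition identifies the admissible priorities.

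Coherence is a condition on the table of a net, rather than a free parametrization, and Example 2 indicates how varied its solutions are. It would be useful to find subclasses with short bequests. Two characterization problems remain open: Pareto-optimal mechanisms on the general domains of Section 6, and mechanisms that are only strategyproof and non-bossy. Any answer to the second must include the mechanism of Proposition 1.

## 8 Appendix

### 8.1 Proof of Lemma 1

Let $f$ be strategyproof and non-bossy, and pass to a lift one agent at a time. Suppose an agent's bundle changes from $x$ to $y$. Strategyproofness at the new profile gives $y\succ'_jx$. Then $y\succ_jx$, contradicting strategyproofness at the old profile. Her bundle is therefore unchanged, and by non-bossiness so is the allocation.

For ${\succ}\in\mathcal L_O$ and a bundle $y$, define ${\succ^y}\in\mathcal L_O$ as follows. For each $i$, move $y_i$ to the top of the ranking conditional on the more important items of $y$. Leave all other rankings unchanged. Then $y$ is the best bundle under $\succ^y$.

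Moreover, $\succ^y$ is a lift of $\succ$ at every $x$ with $y\succeq x$. Before the first type where $x$ and $y$ differ, the items of $x$ move to the top. At that type, the moved item was already above the item of $x$. After it, the rankings selected by $x$ are untouched.

Let $f$ be invariant, and suppose a report of agent $j$ gives her $y\succeq_jf(P)(j)$. The profile $(P_{-j},\succ_j^y)$ is a lift of both the true profile and the altered profile at their respective outcomes. These outcomes are thus equal, which proves strategyproofness and non-bossiness.

Suppose $f$ is also onto, and all agents weakly prefer $B=f(P')$ to $f(P)$ under $P$. The profile $(\succ_j^{B(j)})_j$ is a lift of both $P$ and $P'$ at their outcomes, so $B=f(P)$. Hence $f$ is Pareto-optimal. Conversely, a Pareto-optimal mechanism chooses $B$ when every $j$ ranks $B(j)$ first, so it is onto. ∎

### 8.2 Verification of Example 2

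Each local mechanism of $F_b$ is a hierarchical exchange rule, and so is good (Pápai, 2000). Indeed, for $b_i=0$ it is a serial dictatorship. For $b_i=1$, at the pair's turn the second member inherits $a_i$ if it remains, and the first inherits the other remaining items. By Theorem 2 and Lemma 1, each $F_b$ is invariant and Pareto-optimal. Hence $f$ is Pareto-optimal.

The bit $b_h$ affects only types $h,\dots,p$ and agents numbered at least $2(p-h)+1$. The occurrence of a contest in type $i$ is therefore independent of $b$. With a contest, the $i$th bit of the signature is $b_i$; without one, it is independent of $b$. Thus $V(P)$ is a subcube whose free coordinates are the contested types, and $F_b(P)$ has signature $b$ whenever $b\in V(P)$.

Let $b$ be the best element of $V(P)$, and let $P'$ be a lift of $P$ at $F_b(P)$. Then $F_b(P')=F_b(P)$, so $b\in V(P')$. Type $i$ is contested exactly when one member of its pair holds $a_i$ and the other prefers $a_i$ to her own item. A lift cannot create such a preference. Hence $V(P')\subseteq V(P)$, the vector $b$ remains best, and $f(P')=f(P)$. By Lemma 1, $f$ is strategyproof and non-bossy. ∎
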